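# From which sources is your signal? Nonlinear ICA in polynomial time at the minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear independent component analysis (ICA) asks for independent sources given only an unknown nonlinear mixture of them. Temporal dependence is known to make the sources identifiable, but the estimators behind these results assume infinite data or a global optimizer. We give a polynomial-time algorithm with a finite-sample guarantee. For $d\ge2$ sources and a $\beta$-smooth mixing, its error from $n$ consecutive pairs is $n^{-\beta/(2\beta+d)}$ up to a logarithm, and we show that no estimator does better. The algorithm is a reduction: spectral features of accuracy $\eta$ yield the sources to accuracy $\mathrm{poly}(d)\,\eta$, for any injective mixing. The sources may be identically distributed, irreversible and non-Markov, and no eigengap is assumed.

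## 1 Introduction

Recovering the independent factors behind a signal is a basic goal of representation learning. Under linear mixing the problem has efficient, provable algorithms. This work provides one for general nonlinear mixing.

**Nonlinear ICA.** We observe $X_t=f(S_t)$, where the $d$ coordinates of $S_t$ are independent and $f$ is an unknown injection. The goal is to recover each coordinate up to a monotone transformation. If the $S_t$ are independent over time, this is impossible [HP99].

**Temporal Dependence.** Hyvärinen and Morioka [HM17] showed that stationary sources are identifiable when they are "uniformly dependent" over time and not "quasi-Gaussian". Later work weakened the conditions and proved consistency of a global minimizer of a contrast [HLL+21, SO23]. See [HKM23] for a survey.

**The Inference Problem.** These results leave open how much data is needed and whether the sources can be computed efficiently. Lyu and Fu [LF22] give sample bounds for contrastive nonlinear ICA with auxiliary variables, assuming a minimizer of the empirical loss. See also the recent preprint [Jia26] on sample complexity. We know of no polynomial-time algorithm with a convergence rate over a nonparametric class of mixings, and of no minimax rate for such a class.

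**Our Contributions.** We start from the method of Li, Wong, Liu and Kanade [LWLK17] for inferring one latent coordinate from a graph. They estimate the feature map of a squared kernel and cut its spectrum at a gap, which eigenvalue decay guarantees. The features then lie near a curve. They remove outliers by counting neighbors and read off positions by shortest paths.

We treat a pair $(X_t,X_{t+1})$ as an edge. The feature map now contains $d$ curves, entangled with all their products. We separate the curves without loss of rate.

*1. A reduction.* Any estimate of the leading spectral features can be converted into an estimate of the sources. The running time and the loss in accuracy are polynomial in $d$ (Theorem 2.2).

*2. The minimax rate.* For $\beta$-smooth mixings the rate is $n^{-\beta/(2\beta+d)}$ up to a logarithm, in any fixed ambient dimension (Theorem 2.3). This is the rate of regression from noisy labels [Sto82], although no labels are seen.

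*3. A fully polynomial case.* When the demixing map and the source laws are polynomials of bounded degree, time and sample size are polynomial in the dimensions and the accuracy (Corollary 2.4).

**Additional Related Work.** *1. Spectral source separation.* That eigenfunctions factor over independent sources is the basis of [SC08], of extended slow feature analysis [SZW14], and of product manifold learning [ZMS21]. The closest precursor is [SZW14], which extracts a slow source and then removes its nonlinear functions. Its analysis is at the population level. Recent spectral work includes [KLB26, KM26]. *2. Tools.* Splitting a vector into independent blocks by cumulants comes from [Car98, The06], and block diagonalization through commuting matrices from [MM11]. Our features come from regularized canonical correlation analysis [BJ02]. Isomap is due to [TdSL00].

**Organization.** Section 2 states the model and results. Section 3 presents the algorithm and reduces its analysis to four statements. The appendices contain the proofs. There are no experiments.

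## 2 Preliminaries and Summary of Results

**Basic Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for $L^2$ and operator norms. Constants $c,C$ depend only on the parameter $M$ below unless stated otherwise. "Whp" means with probability at least $1-C/n$.

**The Model.** Let $(S_i,S_i')$, $i\le d$, be independent pairs, representing each source at two consecutive times. Applying its distribution function, we take each source to be uniform on $[0,1]$. Let $r_i$ be the density of $(S_i,S_i')$. We observe independent copies of $(X,X')=(f(S),f(S'))$, where $f$ is a measurable injection into $\mathbb R^D$. Functions of $X$ are identified with functions of $S$.

Put $T_iv(s)=\int r_i(s,s')v(s')\,ds'$. Fix $M\ge2$ and $\kappa=1-1/M$. The sources are **well-conditioned** if, for every $i$:

1. *Smoothness:* the partial derivatives of $r_i$ of order at most 2 are continuous and bounded by $M$.
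2. *The source moves:* $\|T_iv\|\le\kappa\|v\|$ for all mean-zero $v$.
3. *The state affects the future:* $\|r_i(s,\cdot)-r_i(t,\cdot)\|\ge|s-t|/M$ for all $s,t$.

For a smooth positive $r_i$ on the closed square, the uniform dependence condition of [HM17], $\partial_s\partial_{s'}\log r_i\ne0$, implies these for some $M$. Our conditions are strictly weaker there. For example, they hold for
$$r_i=1+\tfrac12(2s-1)(6s'^2-6s'+1),$$
which is irreversible, has zero autocorrelation, and has a mixed log-derivative that changes sign.

The error of an estimate $\hat g$ with values in $[0,1]^d$ is
$$\mathrm{err}(\hat g)=\min_{\pi,\sigma}\max_i\big\|\hat g_i(X)-\sigma_i(S_{\pi(i)})\big\| .$$
Here $X$ is a fresh sample, $\pi$ is a permutation, and each $\sigma_i$ is $s\mapsto s$ or $s\mapsto1-s$.

**The Squared Kernel.** The operator $Tv=\mathbb E[v(X')\mid X]$ equals $\bigotimes_iT_i$. Let $H=TT^*$. Let $J$ be the least integer with $\kappa^J\le(4M)^{-8}$, and set
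$$\tau=\kappa^{J+2},\qquad L=M/\sqrt\tau,\qquad K_0=(1+dL^2)^J .$$
Let $\Pi_0$ project onto the eigenfunctions of $H$ with eigenvalue above $\tau$. We view a map $\Psi:\mathbb R^D\to\mathbb R^p$ also as the operator $v\mapsto v\cdot\Psi(X)$ from $\mathbb R^p$ to $L^2$.

**Definition 2.1.** A map $\Psi$ and a positive semidefinite matrix $\hat\Lambda$ are *$\eta$-accurate features* if
$$\|(\Psi\Psi^*-H)\Pi_0\|\le\eta,\quad \|(I-\Pi_0)\Psi\Psi^*(I-\Pi_0)\|\le\tau+\eta,\quad\|\Psi^*\Psi-\hat\Lambda\|\le\eta .$$

The first two conditions hold whenever $\|\Psi\Psi^*-H\|\le\eta$. The third says that $\hat\Lambda$ estimates the second moment matrix of $\Psi$.

**Theoretical Results.** All results assume well-conditioned sources.

**Theorem 2.2.** For every $M$ there is a randomized algorithm with the following guarantee. It is given $d$, $\eta$-accurate features, and $3n$ further independent copies of $X$. It runs in time $\mathrm{poly}(n,p,d)$, apart from evaluating $\Psi$, and whp returns $\hat g$ with
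$$\mathrm{err}(\hat g)\le Cd^C\Big(\eta+\sqrt{\log n/n}\Big).$$

For $\beta\ge2$, call the model *$\beta$-smooth* if $f$ maps into $[-M,M]^D$, has a left inverse $g$ defined on that box, and $f$, $g$ and all $r_i$ have Hölder $C^\beta$ norm at most $M$. The support of $X$ is unknown.

**Theorem 2.3.** Consider $\beta$-smooth models, and let constants depend on $M,\beta,d,D$.

(a) From $n$ independent pairs, a polynomial-time algorithm whp achieves $\mathrm{err}(\hat g)\le C(\log n/n)^{\beta/(2\beta+d)}$.

(b) From one stationary trajectory of length $N$ with geometrically decaying absolute regularity coefficients, it achieves $C(\log^2N/N)^{\beta/(2\beta+d)}$ with probability $1-O(\log N/N)$. Here constants also depend on the decay rate. Markov sources always satisfy this mixing condition.

(c) Let $D\ge d\ge2$ and $M\ge M_0(\beta,d,D)$. Every estimator using $n$ pairs, or a Markov trajectory of length $n$, has error at least $cn^{-\beta/(2\beta+d)}$ with probability at least $1/2$ on some such model.

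**Corollary 2.4.** Suppose that $X\in[-1,1]^D$ and each $r_i$ is a polynomial of degree at most $q$ in each variable. Suppose that $S_i=g_i(X)$ for polynomials $g_i$ of degree at most $q$ whose coefficients have absolute sum at most $B\ge1$. Then error $\epsilon\le1/2$ is achieved whp with $(dDB/\epsilon)^{C(M,q)}$ pairs and time.

## 3 Our algorithms

The algorithm estimates features, separates them into curves, and parametrizes each curve. Each step uses fresh samples.

**Notations.** Let $1=\lambda_{i0}>\lambda_{i1}\ge\cdots$ be the eigenvalues of $T_iT_i^*$, with orthonormal eigenfunctions $\psi_{i0}=1,\psi_{i1},\dots$. Then $\lambda_{ik}\le\kappa^2$ for $k\ge1$. The *tensor eigenfunctions* $\prod_i\psi_{ik_i}(S_i)$ form an eigenbasis of $H$, with eigenvalues $\prod_i\lambda_{ik_i}$. We call one *pure* if it has exactly one nonconstant factor, and a *product* if it has at least two.

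For a level $\theta$, let $\Phi_i^\theta=(\psi_{ik}:k\ge1,\ \lambda_{ik}>\theta)$.

**Lemma 3.1.** If $\theta\ge\tau$, then $\Phi_i^\theta$ has at most $L^2$ coordinates, and it and its first two derivatives have norm at most $L$. If also $\theta\le\kappa^J$, then
$$|\Phi_i^\theta(s)-\Phi_i^\theta(t)|\ge|s-t|/L .$$
At most $K_0$ tensor eigenfunctions have eigenvalue above $\tau$. Each has at most $J$ nonconstant factors, and their squares sum to at most $K_0$ pointwise.

Thus a bounded number of eigenfunctions embeds each source as a smooth curve.

### 3.1 Estimation of the features

Fix a dictionary $e:\mathbb R^D\to\mathbb R^p$ and a matrix $R\succeq0$. Let $\Sigma=\mathbb E\,e(X)e(X)^\top$ and $\Sigma_\times=\mathbb E\,e(X)e(X')^\top$, and assume $\Sigma+R$ is invertible. Hats denote averages over $n$ pairs. The procedure **Features** returns
$$\Psi=\hat B^\top e,\qquad\hat\Lambda=\hat B^\top\hat\Sigma\hat B,\qquad\text{where }\hat B=(\hat\Sigma+R)^{-1}\hat\Sigma_\times(\hat\Sigma+R)^{-1/2}.$$

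**Error source 1.** *Approximation.* Let
$$\alpha^2=\sup_u\min_v\big\{\|u-v\cdot e\|^2+v^\top Rv\big\}.$$
The supremum is over unit $u$ in the span of the left, or of the right, singular functions of $T$ with singular value above $\sqrt\tau$.

**Error source 2.** *Sampling.* Let $\ell$ be the supremum of $e(x)^\top(\Sigma+R)^{-1}e(x)$ over the support of $X$.

**Proposition 3.2.** If $\ell\log(pn)/n\le c$, then whp the features are $\eta$-accurate with $\eta=C\big(\alpha+\sqrt{\ell\log(pn)/n}\big)$.

### 3.2 Separating the curves

Eigenvalues of different sources may coincide, and a product may share an eigenvalue with a pure function. Individual eigenvectors therefore need not be meaningful, and we work only with subspaces bounded by gaps.

**Intuition of the algorithm.** A product has eigenvalue at most $\kappa^2$ times that of each of its factors. If we descend the spectrum in short steps, every product we meet is built from functions already found, and can be subtracted. What remains is a linear mixture of independent curves. Each curve stays in one piece, because two nonconstant Lipschitz functions of one uniform variable are never independent.

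For a random vector $Z$, a *slice* is a matrix obtained from a cumulant tensor of $Z$ of order $m\ge3$ by fixing its last $m-2$ indices. The constants $m_0,c_0$ below come from Lemma B.2.

**Procedure Separate.**

1. For $j=1,\dots,J$, let $\theta_j$ be the midpoint of the longest open subinterval of $[\kappa^{j+1},\kappa^j]$ containing no eigenvalue of $\hat\Lambda$.
2. Let $(\hat\lambda_a,v_a)_{a\le K}$ be the eigenpairs of $\hat\Lambda$ with $\hat\lambda_a\in(\theta_J,\theta_1)$. Put $\hat Y=(v_a\cdot\Psi/\sqrt{\hat\lambda_a})_a$, projected onto the ball of radius $\sqrt{K_0}$. Let $\hat E_j$ project onto the coordinates with $\hat\lambda_a>\theta_j$.
3. Estimate the moments of $\hat Y$ up to order $\max(J+1,m_0)$ from $n$ samples. Write $\hat\mu_r$ for the estimate of $\mathbb E\,\hat Y(\hat Y^{\otimes r})^\top$.
4. Start with an empty list of projections $\hat P_i$. For $j=1,\dots,J-1$:
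   - *Remove products.* Compute $\hat Q=\sum_{2\le|\mathcal I|\le J}\hat\mu_{|\mathcal I|}\big(\bigotimes_{i\in\mathcal I}\hat P_i\big)\hat\mu_{|\mathcal I|}^\top$, over subsets $\mathcal I$ of the list. Let the columns of $\hat U$ be orthonormal eigenvectors of $\hat E_{j+1}(I-\hat Q)\hat E_{j+1}$ with eigenvalue above $1/2$. If there are none, go to the next $j$.
   - *Find commuting matrices.* On symmetric matrices $W$, form $\hat{\mathcal F}(W)=\sum_\Gamma\|W\Gamma-\Gamma W\|_F^2$. The sum is over the estimated slices of $\hat U^\top\hat Y$ of order at most $m_0$. Let $\hat{\mathcal N}$ be the span of the eigenvectors of this quadratic form with eigenvalue below $c_0/2$, and let $d'=\dim\hat{\mathcal N}$.
   - *Split.* Draw uniform unit elements $\hat W\in\hat{\mathcal N}$, at most $n$ times, until the spectrum of $\hat W$ has $d'-1$ gaps larger than $c\,d^{-3}$. Replace the list by the $d'$ resulting spectral projections, mapped back to $\mathbb R^K$ by $\hat U$.
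5. Return $\hat Z_i$, the coordinates of $\hat P_i\hat Y$ in an orthonormal basis of the range of $\hat P_i$, projected onto the ball of radius $L$.

**Proposition 3.3.** Let $\varepsilon=\eta+\sqrt{\log n/n}$ and suppose $Cd^C\varepsilon\le1$. Whp Separate returns $d$ maps. After relabeling, there are orthogonal matrices $O_i$ such that
$$\|\hat Z_i(X)-O_i\Phi_i^{\theta_J}(S_i)\|\le Cd^C\varepsilon .$$

### 3.3 Estimating a source from its curve through Isomap

Steps 1 and 2 below follow [LWLK17], but we run them at a constant scale. Step 3 turns their coarse ordering into a Lipschitz function that is strictly monotone along the curve. This preserves the accuracy of the features.

Let $\rho$ be a small constant and $\delta=\rho^2$. The input is $n$ samples $z_a$ of $\hat Z$.

**Step 1. Denoise.** Keep $z_a$ if at least $\delta n/(2L)$ samples lie within $3\delta$ of it.

**Step 2. Shortest paths.** Join kept points at distance at most $10\delta$. Let $o$ be a vertex farthest, in hops, from an arbitrary vertex. Put $\phi_a=\delta\cdot\mathrm{hop}(o,a)$.

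**Step 3. Smooth.** Form the Moreau envelopes
$$G_\pm(z)=\min_{a\text{ kept}}\Big\{\pm\phi_a+\frac{|z-z_a|^2}{2\rho}\Big\},\qquad G=G_+-G_- .$$

**Step 4. Rank.** Return $\hat F\circ G$, where $\hat F$ is the empirical distribution function of $G(\hat Z)$ on $n$ fresh samples.

**Proposition 3.4.** Let $S$ be uniform on $[0,1]$. Let $\Phi$ and its first two derivatives be bounded by $L$, with $|\Phi(s)-\Phi(t)|\ge|s-t|/L$. Suppose $|\hat Z|\le L$ and $\|\hat Z-\Phi(S)\|\le\varepsilon_1$. With probability $1-C/n^2$, the variable $\hat F(G(\hat Z))$ is within $C(\varepsilon_1+\sqrt{\log n/n})$ of $S$ or of $1-S$ in $L^2$.

*Proof of Theorem 2.2.* The error never exceeds 1, so we may assume that $Cd^C\varepsilon\le1$, and in particular that $d\le n$. Apply Proposition 3.3. Then apply Proposition 3.4 to each source, using Lemma 3.1. Every tensor has order bounded in terms of $M$ and dimension at most $K_0$, so the running time is polynomial. ∎

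**Discussion: what is not covered.** The upper and lower bounds differ by logarithmic factors. The exponent $C$ depends on $M$ and is large, and $m_0,c_0$ come from a compactness argument, so we make no claim of practicality. The mixing is noiseless. Smoothness of $r_i$ on the closed square excludes Gaussian sources. Some such exclusion is necessary, since identically distributed Gaussian autoregressions are invariant under rotation.

## A Analysis of the feature map

### A.1 Proof of Lemma 3.1

Drop the index $i$. Let $\chi_k$ be the right singular functions, so that $\sqrt{\lambda_k}\,\psi_k(s)=\langle r(s,\cdot),\chi_k\rangle$. Since $\sum_k\lambda_k=\|r\|^2\le M^2$, at most $L^2$ eigenvalues exceed $\tau$. For $m\le2$, Bessel's inequality gives
$$\sum_{\lambda_k>\tau}\psi_k^{(m)}(s)^2\le\|\partial_s^mr(s,\cdot)\|^2/\tau\le L^2 .$$

For the lower bound, let $w$ be a unit vector orthogonal to every $\chi_k$ with $\lambda_k>\theta$. The function $u=T_iw$ has $\|u\|^2\le\theta$ and $|u'|,|u''|\le M$. If $|u'(s)|=a$, then $|u'|\ge a/2$ on an interval of length $a/(2M)$. Hence
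$$\theta\ge\|u\|^2\ge\frac1{12}\Big(\frac a2\Big)^2\Big(\frac a{2M}\Big)^3=\frac{a^5}{384M^3}.$$
As $\theta\le(4M)^{-8}$, this forces $a\le1/(2M)$.

Taking the supremum over $w$, the part of $r(s,\cdot)-r(t,\cdot)$ orthogonal to those $\chi_k$ has norm at most $|s-t|/(2M)$. By condition 3, the remaining part has norm at least $|s-t|/(2M)$. Its norm is at most $|\Phi^\theta(s)-\Phi^\theta(t)|$ because $\lambda_k\le1$. Finally, $L\ge2M$.

A tensor eigenfunction with $m$ nonconstant factors has eigenvalue at most $\kappa^{2m}$. If the eigenvalue exceeds $\tau$, then $m\le J$ and every factor has eigenvalue above $\tau$. Both the count and the sum of squares are therefore at most $\sum_{m\le J}\binom dmL^{2m}\le K_0$. ∎

### A.2 Proof of Proposition 3.2

Put $\tilde e=(\Sigma+R)^{-1/2}e$ and $\tilde\Pi=\tilde e\tilde e^*$. Then $0\preceq\tilde\Pi\preceq I$, and
$$\|(I-\tilde\Pi)u\|^2\le\langle u,(I-\tilde\Pi)u\rangle=\min_v\{\|u-v\cdot e\|^2+v^\top Rv\}.$$
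So $I-\tilde\Pi$ has norm at most $\alpha\le1$ on both leading singular spaces.

With population matrices in place of empirical ones, $\Psi\Psi^*$ equals $H_0=\tilde\Pi T\tilde\Pi T^*\tilde\Pi$. Removing the three factors $\tilde\Pi$ one at a time gives $\|(H_0-H)\Pi_0\|\le3\alpha$. If $u$ is a unit vector with $\Pi_0u=0$, then $\|\Pi_0\tilde\Pi u\|\le\alpha$, so
$$\langle u,H_0u\rangle\le\langle\tilde\Pi u,H\tilde\Pi u\rangle\le\tau+\alpha^2 .$$

We use matrix Bernstein [Tro12] in the following form. Suppose i.i.d. $p\times p$ matrices $\Xi$ satisfy $\|\Xi\|\le\ell$ and $\|\mathbb E\,\Xi\Xi^\top\|,\|\mathbb E\,\Xi^\top\Xi\|\le\ell$, with $\ell\log(pn)/n\le1$. Then whp their average is within $\nu=C\sqrt{\ell\log(pn)/n}$ of its mean.

This applies to $\tilde e(X)\tilde e(X)^\top$ and to $\tilde e(X)\tilde e(X')^\top$. In the coordinates $\tilde e$, the matrix $\hat\Sigma+R$ is therefore $I+O(\nu)$, and $\hat\Sigma_\times$ is within $\nu$ of a contraction. Now
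$$\Psi\Psi^*=e(\hat\Sigma+R)^{-1}\hat\Sigma_\times(\hat\Sigma+R)^{-1}\hat\Sigma_\times^\top(\hat\Sigma+R)^{-1}e^*,$$
so $\|\Psi\Psi^*-H_0\|\le C\nu$. Also $\|(\Sigma+R)^{1/2}\hat B\|\le C$, which gives
$$\|\hat\Lambda-\Psi^*\Psi\|=\|\hat B^\top(\hat\Sigma-\Sigma)\hat B\|\le C\nu .\qquad∎$$

## B Analysis of the separation procedure

This section proves Proposition 3.3. Write $A\approx A'$ when the difference has norm at most $Cd^C\varepsilon$. The constant $C$ grows a bounded number of times, and we assume that all such errors are small.

We use the Weyl and Davis–Kahan theorems. If two symmetric operators differ by $\nu$, their ordered eigenvalues differ by at most $\nu$. If one has no spectrum within $\gamma\ge2\nu$ of the endpoints of an interval, their spectral projections onto that interval differ by $O(\nu/\gamma)$. Nearby projections have nearby orthonormal bases.

### B.1 Cutting the spectrum

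Let $\mathcal E$ be the span of the nonconstant tensor eigenfunctions with eigenvalue above $\theta_J$.

**Lemma B.1.** There is an orthonormal basis $Y=(Y_1,\dots,Y_K)$ of $\mathcal E$ with $\hat Y\approx Y$ in $L^2$. In these coordinates, let $E_j$ project onto the eigenfunctions with eigenvalue above $\theta_j$. Then $\hat E_j\approx E_j$ for all $j$.

*Proof.* Let $\tilde H=H\Pi_0+(I-\Pi_0)\Psi\Psi^*(I-\Pi_0)$. By Definition 2.1, $\|\Psi\Psi^*-\tilde H\|\le2\eta$, and $\tilde H$ has the same eigenpairs as $H$ above $\tau+\eta$. The operators $\Psi\Psi^*$ and $\Psi^*\Psi$ share their nonzero eigenvalues. So the ordered eigenvalues of $\hat\Lambda$ and $\tilde H$ differ by at most $3\eta$.

Put $\gamma=\tau/(2M(K_0+1))$ and assume $\eta\le\gamma/10$. At most $K_0$ eigenvalues of $\hat\Lambda$ lie above $\kappa^{J+1}$, and each interval in Step 1 has length at least $\tau/M$. Thus each $\theta_j$ is at distance at least $\gamma$ from the spectrum of $\hat\Lambda$, and at least $\gamma/2$ from that of $\tilde H$. Only the constant eigenfunction lies above $\theta_1$, so $\dim\mathcal E=K$.

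The functions $y_a=v_a\cdot\Psi/\sqrt{\hat\lambda_a}$ have Gram matrix $I+O(\eta)$ and satisfy $\|(\tilde H-\hat\lambda_a)y_a\|\le C\eta$. On $\mathcal E^\perp$, the spectrum of $\tilde H$ is at distance at least $\gamma$ from $\hat\lambda_a$. Hence $y_a$ is within $C\eta/\gamma$ of $\mathcal E$.

Project the $y_a$ onto $\mathcal E$ and orthonormalize by polar decomposition. This gives $Y\approx y$, and the matrix of $H$ in the basis $Y$ is $\approx\mathrm{diag}(\hat\lambda_a)$. Davis–Kahan gives $\hat E_j\approx E_j$. Since $|Y|^2\le K_0$, projecting $y$ onto the ball does not increase its error. ∎

Both $Y$ and $\hat Y$ are bounded by $\sqrt{K_0}$. By Hoeffding's inequality and a union bound, whp every moment computed in Step 3 is $\approx$ the corresponding moment of $Y$. We condition on this event.

### B.2 A curve cannot be split

**Lemma B.2.** There are $m_0$ and $c_0>0$, depending only on $L$, with the following property. Let $k\le L^2$, and let $Z:[0,1]\to\mathbb R^k$ be $L$-Lipschitz and bounded by $L$. Suppose $Z(S)$ has mean zero and identity covariance for uniform $S$. Then, summing over its slices of order at most $m_0$,
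$$\sum_\Gamma|\Gamma v|^2\ge c_0|v|^2,\qquad\sum_\Gamma\|W\Gamma-\Gamma W\|_F^2\ge c_0\Big\|W-\frac{\operatorname{tr}W}{k}I\Big\|_F^2$$
for all vectors $v$ and symmetric matrices $W$.

*Proof.* We first consider slices of all orders.

Suppose every slice annihilates a unit vector $v$. Then all cumulants of $v\cdot Z$ of order at least 3 vanish, so it is standard Gaussian. This contradicts boundedness.

Suppose a non-scalar $W$ commutes with every slice. Then so does a spectral projection $P\ne0,I$ of $W$. Take unit vectors $u$ in its range and $v$ in its kernel. Then $u^\top\Gamma v=0$ for every slice, and $u\cdot Z$ and $v\cdot Z$ are uncorrelated. All their mixed cumulants vanish, so, being bounded, they are independent.

Each of the two is a nonconstant continuous function of $S$, and so its support is a nondegenerate interval. Their joint support is then a rectangle. But that support is a Lipschitz image of $[0,1]$ and has zero area, a contradiction.

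By Arzelà–Ascoli, the admissible $Z$ form a compact set, and cumulants are continuous on it. Normalize $v$ to be a unit vector, and $W$ to be traceless with unit norm. The open sets on which the sum up to order $m$ is positive increase with $m$ and cover a compact set. One of them is therefore the whole set, and the sum has a positive minimum on it. There are finitely many $k$. ∎

### B.3 Descending the spectrum

In the coordinates $Y$, let $P_i^j$ project onto the span of the coordinates of $\Phi_i^{\theta_j}(S_i)$. We prove by induction that, before round $j$, the list is $\approx$ the list of nonzero $P_i^j$, up to order. For $j=1$ both lists are empty, since $\theta_1\ge\kappa^2$.

**Step 1. Products are removed.** Let $Q$ be defined like $\hat Q$, using the true moments and the $P_i^j$. It is a polynomial of bounded degree in these quantities, with at most $d^C$ terms of size at most $Cd^C$. Hence $\hat Q\approx Q$.

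Expanding the projections in eigenfunctions gives
$$Q=\sum_w\mathbb E[Yw]\,\mathbb E[Yw]^\top .$$
Here $w$ ranges over products of between 2 and $J$ nonconstant factors, each with eigenvalue above $\theta_j$. The vector $\mathbb E[Yw]$ is the coordinate vector of $w$ if $w\in\mathcal E$, and is zero otherwise. So $Q$ projects onto those products that lie in $\mathcal E$.

If a product has eigenvalue above $\theta_{j+1}$, each of its nonconstant factors has eigenvalue above $\theta_{j+1}/\kappa^2\ge\kappa^j\ge\theta_j$. Every such product is therefore included, and
$$E_{j+1}(I-Q)E_{j+1}=\sum_iP_i^{j+1}.$$
Consequently $\hat U\approx U$ for an orthonormal basis $U$ of the range of this projection. The vector $U^\top Y$ is a rotation of the concatenation of the independent blocks $\Phi_i^{\theta_{j+1}}(S_i)$.

**Step 2. The commuting matrices are found.** Let $\mathcal F$ be the quadratic form built from the true slices of $U^\top Y$. Cumulants are polynomials in moments, so $\hat{\mathcal F}\approx\mathcal F$.

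The form is a sum of squared Frobenius norms of tensors, so it is invariant under a common rotation of $W$ and $U^\top Y$. We compute it in block coordinates. Cumulants that mix independent blocks vanish, so each nonzero slice belongs to one block. Therefore
$$\mathcal F(W)=\sum_i\sum_{\Gamma\text{ of block }i}\Big(\|W_{ii}\Gamma-\Gamma W_{ii}\|_F^2+2\sum_{i'\ne i}\|\Gamma W_{ii'}\|_F^2\Big).$$

Let $\mathcal N$ be the span of the block projections. Then $\mathcal F$ vanishes on $\mathcal N$. Lemmas 3.1 and B.2 give $\mathcal F(W)\ge c_0\operatorname{dist}(W,\mathcal N)^2$. By Davis–Kahan, $d'$ is the number of nonempty blocks, and $\hat{\mathcal N}$ and $\mathcal N$ have orthonormal bases that are $\approx$ each other.

**Step 3. The blocks are split.** Through these bases, $\hat W\approx W$ for a uniform unit element $W$ of $\mathcal N$. On a block of size $k_i\le L^2$, the eigenvalue of $W$ is $\xi_i/\sqrt{k_i}$, where $\xi$ is uniform on the unit sphere of $\mathbb R^{d'}$.

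Two given blocks have eigenvalues within $t$ of each other with probability at most $CLt\sqrt d$. For a small enough $c$, a union bound shows that all pairs are $2c\,d^{-3}$ apart with probability at least $1/2$. So a draw is accepted within $n$ attempts, except with probability $2^{-n}$.

For any accepted draw, Weyl's inequality shows that the $d'-1$ large gaps of $\hat W$ are gaps of $W$. Since $W$ has at most $d'$ distinct eigenvalues, these gaps separate exactly the blocks. Davis–Kahan gives $\hat P_i\approx P_i^{j+1}$, completing the induction.

There are $J-1$ rounds, each losing a factor $Cd^C$. At level $\theta_J\le\kappa^J$ all $d$ blocks are nonempty, by Lemma 3.1. Together with $\hat Y\approx Y$, this proves Proposition 3.3. ∎

## C Analysis of the Isomap procedure

This section proves Proposition 3.4. In C.1–C.3, constants depend on $L$ but not on $\rho$. The constant $\rho$ is fixed at the end of C.3. We may assume that $\varepsilon_1$ and $1/n$ are small in terms of $\rho$, since otherwise the claim is trivial.

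### C.1 Denoising

Let $s_a$ be the latent value of $z_a$. Call $a$ *good* if $|z_a-\Phi(s_a)|\le\delta$. By the Markov, Hoeffding and Dvoretzky–Kiefer–Wolfowitz (DKW) inequalities, with probability $1-C/n^2$:

- at most $\delta n/(8L)$ points are not good;
- every subinterval of $[0,1]$ of length $\delta/L$ contains at least $3\delta n/(4L)$ good latent values.

Good points whose latent values are within $\delta/L$ are at distance at most $3\delta$. So every good point is kept. Conversely, every kept point has a good point within $3\delta$.

We can thus assign to each kept $a$ a value $t_a\in[0,1]$ with $|z_a-\Phi(t_a)|\le4\delta$, taking $t_a=s_a$ for good points. Every interval of length $\delta/L$ contains some $t_a$.

### C.2 Shortest paths

Adjacent vertices have $|t_a-t_b|\le18L\delta$, and vertices with $|t_a-t_b|\le2\delta/L$ are adjacent. With $c_1=1/(18L)$, it follows that
$$c_1|t_a-t_b|\le\delta\cdot\mathrm{hop}(a,b)\le L|t_a-t_b|+\delta .$$

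Take any root $o'$, and suppose $t_a$ lies between $t_{o'}$ and $t_b$. A shortest path from $o'$ to $b$ contains a vertex whose value is within $18L\delta$ of $t_a$. That vertex is $O(1)$ hops from $a$, so
$$\delta\,[\mathrm{hop}(o',b)-\mathrm{hop}(o',a)]\ge c_1|t_b-t_a|-C\delta .$$

In particular, the farthest vertex $o$ has $t_o$ within $C\delta$ of an endpoint. Reflecting the parameter if necessary, assume $t_o\le C\delta$. Apply the same inequalities with root $o$, noting that vertices with $t_a<t_o$ are $O(1)$ hops from $o$. For all kept $a,b$ with $t_a\le t_b$, we obtain
$$c_1(t_b-t_a)-C\delta\le\phi_b-\phi_a\le L(t_b-t_a)+C\delta. \tag{1}$$

### C.3 The envelope is monotone

The function $h_+=G_+\circ\Phi$ is a minimum of finitely many $C^2$ functions. For almost every $s$, therefore,
$$h_+'(s)=\langle\Phi(s)-z_a,\Phi'(s)\rangle/\rho,$$
where $a$ attains the minimum. Put $u=s-t_a$, and choose $b$ with $|t_b-s|\le\delta$. Comparing $a$ with $b$ and using (1),
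$$\frac{(|u|/L-4\delta)_+^2}{2\rho}\le\phi_b-\phi_a+C\delta\le\max(Lu,c_1u)+C\delta. \tag{2}$$
Since $\delta=\rho^2$, this gives $-C\rho^2\le u\le C\rho$. By Taylor's theorem, $\Phi(s)-z_a=u\Phi'(s)+O(\rho^2)$. Thus
$$h_+'(s)=u|\Phi'(s)|^2/\rho+O(\rho)\ge-C\rho .$$

Now suppose $s\ge1/2$. Let $v=c_1\rho/L^2$, and choose $b'$ with $t_{b'}$ within $\delta$ of $s-v$. By (1), the objective at $b'$ is at most
$$\phi_b-c_1v+\frac{L^2v^2}{2\rho}+C\delta=\phi_b-\frac{c_1v}2+C\delta .$$
The minimum is at least $\phi_a$, so $\phi_b-\phi_a\ge c_1v/2-C\delta$. The second inequality in (2) then gives $u\ge c\rho-C\rho^2$. Since $|\Phi'|\ge1/L$, we get $h_+'\ge c-C\rho$ on $[1/2,1]$.

Replacing $s$ by $1-s$ and $\phi$ by $-\phi$ preserves (1). So $-G_-\circ\Phi$ has derivative at least $-C\rho$ almost everywhere, and at least $c-C\rho$ on $[0,1/2]$. Fix $\rho$ small. Then $h=G\circ\Phi$ satisfies $h'\ge c/2$ almost everywhere.

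### C.4 Ranks

The function $G$ is $(4L/\rho)$-Lipschitz on the ball of radius $L$. For a fresh sample, $V=G(\hat Z)$ therefore satisfies $\|V-h(S)\|\le C\varepsilon_1$.

Let $F$ be the distribution function of $V$. Given $(V,S)$, draw $U$ uniformly from $[F(V-),F(V)]$. Then $U$ is uniform on $[0,1]$, and $(V,h(U))$ is the monotone coupling of the laws of $V$ and $h(S)$. This coupling minimizes the $L^2$ distance, so
$$\|U-S\|\le C\|h(U)-h(S)\|\le2C\|V-h(S)\|\le C'\varepsilon_1 .$$

Given $V$, the variables $U$ and $S$ are independent. Hence
$$\mathbb E[(F(V)-U)^2\mid V]=4\operatorname{Var}(U\mid V)\le4\,\mathbb E[(U-S)^2\mid V].$$
This gives $\|F(V)-S\|\le C\varepsilon_1$. Finally, DKW gives $\sup|\hat F-F|\le C\sqrt{\log n/n}$ with probability $1-C/n^2$. ∎

## D Rates of convergence

In D.1–D.3, constants may depend on $M,\beta,d,D$. We split the data into a constant number of batches.

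### D.1 Proof of Theorem 2.3(a)

Let $w=(\log n/n)^{1/(2\beta+d)}$. From one batch, choose a maximal $w$-separated set of centers $x_A$, and use their Voronoi cells $A$.

The map $f$ is bi-Lipschitz, so there are at most $Cw^{-d}$ centers. Whp the batch meets every cube in a grid of side $cw$ in source space, and then every point of the support is within $2w$ of a center. In source space, each cell thus contains a cube of side $cw$ and has diameter at most $Cw$.

Let $e$ list the functions $1_A(x)\,((x-x_A)/w)^{\mathbf a}$ for all cells and all multi-indices with $|\mathbf a|\le\lfloor\beta\rfloor$. Let $R$ be diagonal, with entry $0$ when $\mathbf a=0$ and entry $w^{d+2\beta-2}$ otherwise.

*Sampling error.* Let $v_A^+$ denote the coefficients of the nonconstant monomials on $A$. Replace $f$ by its Taylor polynomial at $g(x_A)$. On $A$, the function $v\cdot e(f(s))$ is then a polynomial in $s$ of degree at most $\lfloor\beta\rfloor^2$, plus an error $O(w^{\beta-1}|v_A^+|)$.

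All norms on polynomials of bounded degree are equivalent. Rescaling by $w$ gives
$$\sup_A(v\cdot e)^2\le C\big(w^{-d}\,\mathbb E[(v\cdot e)^21_A]+w^{2\beta-2}|v_A^+|^2\big)\le Cw^{-d}\,v^\top(\Sigma+R)v .$$
The matrix $\Sigma+R$ is positive definite because every cell has positive mass. Hence $\ell\le Cw^{-d}$.

*Approximation error.* A unit function in either leading singular space has the form $u(S)$ with $\|u\|_{C^\beta}\le C$. This holds because singular values are at least $\sqrt\tau$ and each $r_i$ is $C^\beta$.

Extend $u$ to $\mathbb R^d$, and take the Taylor polynomial of $u\circ g$ at each center. The approximation error is $O(w^\beta)$, and $|v_A^+|\le Cw$. So $v^\top Rv\le Cw^{2\beta}$ and $\alpha\le Cw^\beta$.

Proposition 3.2 gives $\eta\le Cw^\beta$, and Theorem 2.2 finishes the proof. The dictionary has $O(n)$ elements, so the running time is polynomial. ∎

### D.2 Proof of Theorem 2.3(b)

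Keep pairs spaced $C\log N$ apart. By absolute regularity, their joint law is within $1/N$ in total variation of the law of independent pairs. Apply part (a) with $n\asymp N/\log N$.

For a Markov source and $m\ge2$, the $m$-step transition density minus 1 equals
$$\langle r_i(s,\cdot)-1,\;T_i^{m-2}(r_i(\cdot,s')-1)\rangle .$$
This is at most $M^2\kappa^{m-2}$ in absolute value, which gives geometric mixing. ∎

### D.3 Proof of Theorem 2.3(c)

Appending zero coordinates, we may take $D=d$. Give every source the density $r=1+\frac12(2s-1)(2s'-1)$, which is well-conditioned for large $M$.

Let $w=n^{-1/(2\beta+d)}$. Place $m\asymp w^{-d}$ disjoint balls of radius $w$, with centers $x_j$, inside the unit cube. Let $b\not\equiv0$ be a smooth radial function supported in the open unit ball, and let $a>0$ be a small constant.

For $\omega\in\{0,1\}^m$, let $g_\omega$ be the identity outside the balls. Inside ball $j$, it rotates the first two coordinates of $x-x_j$ through the angle
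$$\omega_j\,a\,w^{\beta-1}\,b\big((x-x_j)/w\big).$$
The map rotates each sphere around $x_j$ rigidly. It therefore preserves volume, and its inverse uses the opposite angle. Both maps differ from the identity by $O(a)$ in $C^\beta$ and by $O(aw^\beta)$ uniformly. So $f=g_\omega^{-1}$ defines a $\beta$-smooth model.

Under every $\omega$, the observation $X$ is uniform on the cube. The pair density is $\prod_ir(g_{\omega,i}(x),g_{\omega,i}(x'))\ge2^{-d}$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, one pair has divergence at most $Ca^2w^{2\beta}$ from the case $\omega=0$. By the chain rule, $n$ pairs or $n$ Markov steps have divergence at most $Ca^2nw^{2\beta}\le C'a^2m$.

The Varshamov–Gilbert bound gives $2^{m/8}$ vectors $\omega$ at pairwise Hamming distance at least $m/8$. The corresponding $g_\omega$ are at least $caw^\beta$ apart in $L^2$. All of them are $o(1)$-close to the identity, so permuting or reflecting coordinates does not reduce this separation.

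An estimate with error below $c'aw^\beta$ would therefore determine $\omega$. For small $a$, the divergences are at most a small fraction of $\log 2^{m/8}$. Fano's method [Tsy09, Theorem 2.5] then shows that every test errs with probability at least $1/2$ for some $\omega$. ∎

### D.4 Proof of Corollary 2.4

The singular functions of $T_i$ with singular value above $\sqrt\tau$ are polynomials of degree at most $q$, bounded by $L$ on $[0,1]$. Their coefficients are therefore bounded in terms of $M$ and $q$.

By Lemma 3.1, a unit function in either leading singular space of $T$ is a polynomial in $x$ of degree at most $Jq^2$, with coefficient norm at most $C(dB)^C$.

Let $e$ list the $p\le(D+1)^{Jq^2}$ monomials of at most that degree, and let $R=\zeta I$. Then $\alpha\le C\sqrt\zeta\,(dB)^C$ and $\ell\le p/\zeta$. Choose $\zeta$ inverse polynomial, and then $n$ polynomial, in $dDB/\epsilon$. Proposition 3.2 and Theorem 2.2 give error at most $\epsilon$. ∎
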